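\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand\CC{{\mathbb C}}
\newcommand\DD{{\mathbb D}}
\newcommand\RR{{\mathbb R}}
\newcommand\QQ{{\mathbb Q}}
\newcommand\TT{{\mathbb T}}
\newcommand\GN{{\mathcal N}}
\newcommand\GB{{\mathcal B}}
\newcommand\eps{\varepsilon}
\newcommand\ol{\overline}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Hol}{Hol}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[Phase retrieval on two circles]{Phase retrieval on two circles: uniqueness and sharp stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $C_1$ and $C_2$ be distinct circles or lines that meet the open unit disc $\DD$, but need not lie in it. For every such pair we decide whether an analytic function on $\DD$ is determined, up to a unimodular constant, by its modulus on an arc of each. This extends the two-circle theorem of Chalendar and Partington. Whenever bounded functions are determined, we also find how accurately the modulus must be known. To recover $t$ digits of the function on a smaller disc, the number of digits needed is of order $t$ if the circles cross at a Diophantine angle, $t\log t$ if they touch in $\DD$, and $t^2$ if they are disjoint; it is exponential in $t$ if they touch on the unit circle $\TT$. We obtain the same rates for the number of exact samples needed. Finally, we treat the case in which one of the circles is $\TT$.
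\end{abstract}

\maketitle

\section{Background}

We are concerned with the following question: {\em if the moduli of two analytic functions on the unit disc $\DD$ agree, or nearly agree, on two circular arcs, how close is one function to a unimodular multiple of the other?} We write $\TT$ for the unit circle, $\Hol(\DD)$ for the space of analytic functions on $\DD$, and $\GN$ for the Nevanlinna class. Lines are counted as circles through $\infty$.

Jaming \cite{jaming} showed that an entire function of finite order is determined, up to a unimodular constant, by its modulus on two lines meeting at an irrational multiple of $\pi$. Bodmann and Hammen \cite{BH} applied this to polynomials on two intersecting circles. The result was extended to $H^2$ by Jaming, Kellay and Perez \cite{JKP}, and to all holomorphic functions by Perez \cite{perez}.

For the Hardy space of a half-plane, Mallat and Waldspurger \cite{MW} proved uniqueness from the boundary and one parallel line. The corresponding result for $\TT$ and a concentric circle is due to Pohl, Li and Boche \cite{PLB} when there is no singular factor, and to Perez \cite{perez} in $\GN$. Liehr \cite{liehr} characterized the families of parallel lines that determine entire functions.

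The closest work to ours is that of Chalendar and Partington \cite{CP}. Their Theorem~2.16 says that two distinct circles {\em contained in} $\DD$ determine every $f\in\Hol(\DD)$, unless they cross at a rational multiple of $\pi$, when they need not. They also treat $\TT$ together with a circle in $\ol\DD$, and give versions for sequences of points.

These uniqueness theorems come with no estimates, and the stability results that we know use more data. Those in \cite{BH} involve the derivative and a lower bound for $|f|$, those in \cite{MW} concern the whole family of lines arising from a wavelet transform, and those in \cite{ADGY} use the modulus on an open set.

Our main result, Theorem \ref{thm:main}, strengthens the theorem of Chalendar and Partington in two ways. It gives a necessary and sufficient condition for uniqueness for {\em all} pairs of circles meeting $\DD$. Here the method of \cite{CP} is not available, since equality of moduli on an arc does not make $f/g$ rational. It also replaces uniqueness by a stability estimate for bounded functions, with no hypothesis on their zeros, which is sharp up to constants in the exponent. Intersecting, tangent and disjoint circles turn out to have different rates. We deduce a criterion for H\"older stability and a version for finitely many points.

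\section{Results}

\subsection{Reflections and orbits}

Let $C_1\neq C_2$ be circles meeting $\DD$. Let $A_j\subset C_j\cap\DD$ be a compact arc of positive length, possibly all of $C_j$, and put $A=A_1\cup A_2$. Fix $0<r<1$, write $\|h\|_E=\sup_E|h|$, and let $\GB$ be the closed unit ball of $H^\infty(\DD)$. For $f,g\in\GB$ set
\[
\eps=\eps(f,g)=\big\||f|-|g|\big\|_A,\qquad
d=d(f,g)=\min_{c\in\TT}\|f-cg\|_{r\DD}.
\]
We shall estimate the non-decreasing function
\[
P(t)=\sup\Big\{\log\frac1{\eps(f,g)}:\ f,g\in\GB,\ d(f,g)\ge e^{-t}\Big\},\qquad t\ge1.
\]
Thus $e^{-P(t)}$ is the threshold below which an error in the modulus guarantees an error less than $e^{-t}$ in the function. If $P(t)$ is finite for every $t$, then $\eps=0$ implies $f=cg$ with $c\in\TT$.

By symmetry it is enough to consider pairs in $\GB$ with $d(f,g)\ge e^{-t}$ and $\|g\|_{r\DD}\ge\|f\|_{r\DD}$. We call these {\em $t$-pairs}; they satisfy $\|g\|_{r\DD}\ge e^{-t}/2$. The letters $M$ and $a$ denote large and small positive constants, which may change at each occurrence. They depend only on $A_1$, $A_2$, $r$ and on auxiliary sets fixed independently of $f$, $g$ and $t$.

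Let $\sigma_j$ be the reflection in $C_j$, let $\gamma=\sigma_2\circ\sigma_1$, and let $\gamma^k$ be its $k$th iterate. After exchanging the circles if necessary, there is a M\"obius map $T$ that puts them in one of three normal forms, where $0<\theta<\pi$ and $0<\rho<1$:
\[
\begin{array}{l|ccc}
 & T(C_1) & T(C_2) & T\circ\gamma\\ \hline
\text{intersecting} & \RR & e^{i\theta}\RR & e^{2i\theta}T\\
\text{disjoint} & \TT & \rho\TT & \rho^2T\\
\text{tangent} & \RR & \RR+i\pi & T+2\pi i
\end{array}
\]
We write $T=\ell_1/\ell_2$, where $\ell_1,\ell_2\in\GB$ are polynomials of degree at most one. The fixed points of $\gamma$ will be called {\em base points}. They are the common points of the circles if these meet, and otherwise the two points that are mutually inverse in both circles. In the first two normal forms, either base point can be sent to $0$.

The use of $\gamma$ to move zeros and poles is the key to the uniqueness proofs in \cite{jaming,BH,MW,perez,liehr} and to the argument with inverse points in \cite{CP}. Multiplicities of zeros are destroyed by small errors, so we shall instead move the values of $f/g$ along an orbit that avoids the set where $g$ is small, and then interpolate. We start with two classical estimates.

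\begin{lem}\label{lem:classical}
{\rm (i)} Let $U\subset\DD$ be a domain, $K\subset U$ a compact set, and $E\subset U$ a non-degenerate compact circular arc or closed disc. There is $a>0$ such that $\|h\|_K\le\|h\|_E^a$ for all holomorphic $h:U\to\ol\DD$.

{\rm (ii)} Fix a compact set $K\subset\DD$. For every $t$-pair and every $0<s\le1/2$, we have $|g|\ge s^{Mt}$ on $K$ outside finitely many discs whose radii have sum at most $s$.
\end{lem}

\begin{proof}
Part (i) follows from the two-constants theorem \cite[Sec.~4.3]{ransford}, since the harmonic measure of $E$ in $U\setminus E$ is bounded below on $K\setminus E$.

For (ii), fix $r'<1$ with $K\cup r\ol\DD\subset r'\DD$, and take $w\in r\ol\DD$ with $|g(w)|\ge e^{-t}/2$. Let $b$ be the Blaschke product formed from the zeros $\alpha_1,\dots,\alpha_m$ of $g$ in $r'\DD$. Each factor has modulus at most $e^{-a}$ at $w$, and $|g|\le|b|$, so $m\le Mt$. Harnack's inequality for $-\log|g/b|\ge0$ on $r'\DD$ gives $|g/b|\ge e^{-Mt}$ on $K$. By Cartan's lemma \cite[Lecture~11]{levin}, we have $\prod_j|z-\alpha_j|\ge(s/(2e))^m$ outside at most $m$ discs whose radii have sum at most $s$. Off these discs $|b|\ge(s/(4e))^m$, and (ii) follows.
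\end{proof}

Taking $s$ to be a small constant, we see that $|g|\ge e^{-Mt}$ at some point of $A$. Likewise, if $T_0$ is a fixed M\"obius map and $\{\delta\le|T_0|\le2\delta\}$ is a fixed annulus in $\DD$, then $|g|\ge e^{-Mt}$ on some circle $\{|T_0|=\delta'\}$ with $\delta\le\delta'\le2\delta$.

Note that the intersection of two open discs of the Riemann sphere is connected. In particular this applies to
\[
U_j=\DD\cap\sigma_j(\DD)\qquad\text{and}\qquad V=\DD\cap\gamma^{-1}(\DD).
\]
On $U_j$ and $V$, respectively, we define the holomorphic functions
\begin{align*}
h_j(z)&=f(z)\ol{f(\sigma_jz)}-g(z)\ol{g(\sigma_jz)},\\
W(z)&=f(\gamma z)g(z)-f(z)g(\gamma z).
\end{align*}
For $f,g\in\GB$ they are bounded by $2$.

\begin{lem}\label{lem:W}
Suppose that $C_1$ meets $V$, and fix a compact set $K\subset V$. Then $\|W\|_K\le e^{Mt}\eps^a$ for every $t$-pair.
\end{lem}

\begin{proof}
A point of $C_1\cap V$ lies in $U_1\cap U_2$, so we can fix a closed disc $E\subset U_1\cap U_2$. On $A_j$ we have $h_j=|f|^2-|g|^2$, so $|h_j|\le2\eps$ there. Lemma \ref{lem:classical}(i) gives $|h_j|\le2\eps^a$ on $E$. The identity
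\[
\ol{f(\sigma_1z)}\,h_2(z)-\ol{f(\sigma_2z)}\,h_1(z)=g(z)\,\ol{W(\sigma_1z)}
\]
now shows that $|g|\,|W\circ\sigma_1|\le4\eps^a$ on $E$.

Let $E'$ be the closed disc concentric with $E$ and of half its radius. There is a circle in $E$ enclosing $E'$ on which $|g|\ge e^{-Mt}$. By the maximum principle, $|W|\le e^{Mt}\eps^a$ on the fixed disc $\sigma_1(E')\subset V$. Apply Lemma \ref{lem:classical}(i) to $W/2$ on $V$.
\end{proof}

All our upper bounds for $P$ come from the next lemma. Given $z_0$, we write $z_k=\gamma^k(z_0)$.

\begin{lem}\label{lem:orbit}
For each $M_0>0$ there is $M_1>0$ with the following property. Let $(f,g)$ be a $t$-pair, let $Q\ge1$, $\mu>0$ and $\beta\ge\eps$, and suppose that $z_0,\dots,z_Q\in\DD$ satisfy
\[
|g(z_0)|\ge e^{-M_0t},\qquad \min_{0\le k\le Q}|g(z_k)|\ge\mu,\qquad \max_{0\le k<Q}|W(z_k)|\le\beta.
\]
Suppose that among these points there are $w_1,\dots,w_N$ such that, for some $0<s\le1$ and all $i,j$,
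\begin{equation}\label{eq:nodes}
|w_i-w_j|\ge\frac{s|i-j|}N,\qquad \sum_{k=1}^N(1-|w_k|)\ge M_1t.
\end{equation}
Then $\beta>0$ and
\begin{equation}\label{eq:key}
\log\frac1\beta\le M_1t+N\log\frac{11}s+\log Q+2\log\frac1\mu.
\end{equation}
\end{lem}

\begin{proof}
Put $\lambda=f(z_0)/g(z_0)$ and $h=g(z_0)(f-\lambda g)$, so that $\|h\|_\DD\le2$. The values of $f/g$ at $z_k$ and $z_{k+1}$ differ by at most $\beta\mu^{-2}$. Hence $|h(w_j)|\le Q\beta\mu^{-2}$ for every $j$. Write
\[
\xi=(11/s)^NQ\beta\mu^{-2},
\]
and note that $\xi\ge\eps$.

Let $q$ be the Lagrange polynomial interpolating $h$ at the $w_j$. By \eqref{eq:nodes}, the sum of the moduli of the Lagrange basis polynomials is bounded on $\DD$ by
\[
\sum_{j=1}^N\frac{(2N/s)^{N-1}}{(j-1)!\,(N-j)!}=\Big(\frac4s\Big)^{N-1}\frac{N^N}{N!}\le\Big(\frac{11}s\Big)^N,
\]
so $\|q\|_\DD\le\xi$. If $B$ is the Blaschke product with zeros $w_j$, then $|h-q|\le(2+\xi)|B|$, and so $|h|\le2|B|+2\xi$.

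Fix $R\in(r,1)$ with $A\subset R\DD$. For $z\in R\DD$ and $w\in\DD$,
\[
1-\Big|\frac{z-w}{1-\ol wz}\Big|^2=\frac{(1-|z|^2)(1-|w|^2)}{|1-\ol wz|^2}\ge a(1-|w|).
\]
Thus $\|B\|_{R\DD}\le e^{-aM_1t}$, and
\[
\|f-\lambda g\|_{R\DD}\le\kappa:=2e^{M_0t}\big(e^{-aM_1t}+\xi\big).
\]
Evaluating at a point of $A$ where $|g|\ge e^{-Mt}$, we find that $\big||\lambda|-1\big|\le e^{Mt}(\kappa+\eps)$. Replacing $\lambda$ by a nearest point of $\TT$ gives
\[
e^{-t}\le d\le\kappa+e^{Mt}(\kappa+\eps)\le e^{(M'+M_0)t}\big(e^{-aM_1t}+\xi\big),
\]
where $a$ and $M'$ do not depend on $M_1$. If $M_1$ is large enough, this forces $\xi\ge e^{-M_1t}$, which is \eqref{eq:key}.
\end{proof}

For lower bounds we use a familiar device for constructing counterexamples (compare \cite[Ex.~2.2]{CP} and \cite[Sec.~2]{liehr}). If $u,v\in H^\infty$ and $\|u\|_\DD+\|v\|_\DD\le L$, then the functions
\begin{equation}\label{eq:pair}
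f=(u+iv)/L,\qquad g=(u-iv)/L
\end{equation}
lie in $\GB$, and $|f|^2-|g|^2=4L^{-2}\im(u\ol v)$. Since $|x-y|^2\le|x^2-y^2|\le2|x-y|$ for $x,y\in[0,1]$, we have
\begin{equation}\label{eq:lower}
\eps\le2L^{-1}\|\im(u\ol v)\|_A^{1/2},\qquad d\ge2L^{-2}\|\im(u\ol v)\|_{r\DD}.
\end{equation}

\subsection{Intersecting circles}

For $\theta\notin\pi\QQ$ and $t\ge1$, let
\[
\Phi_\theta(t)=t+\max_{1\le k\le t}\log\frac1{|\sin k\theta|},
\]
where $k$ runs over the integers. Note that $\Phi_{\pi-\theta}=\Phi_\theta$.

\begin{thm}\label{thm:cross}
If $C_1$ and $C_2$ cross at $p\in\DD$ at an angle $\theta\notin\pi\QQ$, then $a\Phi_\theta(at)\le P(t)\le M\Phi_\theta(Mt)$ for all large $t$.
\end{thm}

\begin{proof}
Take $T(p)=0$, and fix $\delta>0$ with $K=\{|T|\le2\delta\}\subset\DD$. This set is invariant under $\gamma$, so $p\in K\subset V$ and Lemma \ref{lem:W} applies. Given a $t$-pair, choose $z_0$ on a circle $\{|T|=\delta'\}$, with $\delta\le\delta'\le2\delta$, on which $|g|\ge\mu:=e^{-M_0t}$; here $M_0$ is a constant. The whole orbit stays on this circle. Take $N=\lceil Mt\rceil$, with $M$ so large that any $N$ points of $K$ satisfy the second condition in \eqref{eq:nodes}.

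By Dirichlet's theorem there is $1\le k\le8N$ such that the distance $\eta$ from $k\theta/\pi$ to the integers lies in $(0,1/(8N)]$. Let $l=\lceil1/(8N\eta)\rceil$, so that $1/(8N)\le l\eta\le1/(4N)$. In the coordinate $T$, the map $\gamma^{kl}$ is a rotation through an angle of absolute value between $\pi/(4N)$ and $\pi/(2N)$. Hence the points $w_j=z_{jkl}$, $1\le j\le N$, satisfy \eqref{eq:nodes} with $s=a$, and we may take
\[
Q=Nkl\le2N/\eta\le2\pi N/|\sin k\theta|.
\]
Now \eqref{eq:key}, with $\beta=e^{Mt}\eps^a$, gives $\log(1/\eps)\le M\big(t+\log(1/|\sin k\theta|)\big)$. Since $k\le Mt$, this is the upper bound.

For the lower bound, let $k\le t$ attain the maximum in $\Phi_\theta(t)$, and take $u=e^{-t}\ell_1^k$, $v=e^{-t}\ell_2^k$ and $L=2$. Then
\[
\im(u\ol v)=e^{-2t}|\ell_1\ell_2|^k\sin(k\arg T).
\]
On $A$ this has modulus at most $e^{-2t}|\sin k\theta|$. Fix a closed disc in $r\DD$ containing no base point. On it $|\ell_1\ell_2|\ge a$, and $\arg T$ covers an interval of positive length, so the maximum of $|\sin(k\arg T)|$ is bounded below independently of $k$. By \eqref{eq:lower}, $\eps\le e^{-\Phi_\theta(t)/2}$ and $d\ge e^{-Mt}$. Thus $P(Mt)\ge\Phi_\theta(t)/2$.
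\end{proof}

\subsection{Disjoint circles}

Now the orbits converge to a base point, near which $g$ may be very small. The next lemma provides an orbit on which this loss is controlled.

\begin{lem}\label{lem:avoid}
Fix a compact set $K\subset\DD$ with $\gamma(K)\subset K$, and a closed disc $\Delta\subset K$. Suppose that $|(\gamma^k)'|\ge m_k$ on $\Delta$, where $0<m_k\le m_0=1$. Then for every $t$-pair there is $z_0\in\Delta$ such that
\[
|g(z_k)|\ge\Big(\frac{m_k}{k+2}\Big)^{Mt}\qquad\text{for all }k\ge0.
\]
\end{lem}

\begin{proof}
Let $\delta$ be the radius of $\Delta$, and apply Lemma \ref{lem:classical}(ii) with $s=\delta m_k/(k+2)$. The exceptional discs have total area at most $\pi s^2$. So the points of $\Delta$ that $\gamma^k$ sends into them form a set of area at most $\pi\delta^2/(k+2)^2$. As $\sum_{k\ge0}(k+2)^{-2}<1$, some $z_0\in\Delta$ avoids all these sets. The factor $\delta$ in $s$ is absorbed by increasing $M$.
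\end{proof}

\begin{thm}\label{thm:disjoint}
If $C_1$ and $C_2$ are disjoint and have a base point $p\in\DD$, then $at^2\le P(t)\le Mt^2$ for all large $t$.
\end{thm}

\begin{proof}
Take $T(p)=0$. The set $T(\DD)$ contains $0$ and meets $\TT$. Either it is convex, or it is the complement of a closed Euclidean disc and then contains a ray from $0$. In both cases it contains a segment $[0,\zeta]$ with $|\zeta|=1$. So $T^{-1}(\zeta)\in C_1\cap V$, and Lemma \ref{lem:W} applies.

Fix $K=\{|T|\le\delta\}\subset\DD$ and a closed disc $\Delta\subset K\setminus\{p\}$. Then $\gamma(K)\subset K\subset V$, and $T$ is bi-Lipschitz on $K$. For a $t$-pair, Lemma \ref{lem:avoid} with $m_k=e^{-Mk}$ gives an orbit with $|g(z_k)|\ge e^{-M_0t(k+1)}$. Take $Q=N=\lceil Mt\rceil$ and $w_j=z_j$. These points are at least $a\rho^{2N}$ apart. So Lemma \ref{lem:orbit} applies with
\[
s=e^{-Mt},\qquad \mu=e^{-Mt^2},\qquad \beta=e^{Mt}\eps^a,
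\]
and gives $\log(1/\eps)\le Mt^2$.

For the lower bound we truncate the theta series
\[
\Theta_0(\zeta)=\sum_{j\in2\mathbb Z}\rho^{j^2/2}\zeta^j,\qquad
\Theta_1(\zeta)=\sum_{j\in2\mathbb Z+1}\rho^{j^2/2}\zeta^j.
\]
Both are real on $\TT$, and $\Theta_\nu(\rho\zeta)=\rho^{-1/2}\zeta^{-1}\Theta_{1-\nu}(\zeta)$ for $\nu=0,1$. Hence $\Theta_0\ol{\Theta_1}$ is real on $\TT\cup\rho\TT$. Put
\[
u_*=(\ell_1\ell_2)^n\,\Theta_0\circ T,\qquad v_*=(\ell_1\ell_2)^n\,\Theta_1\circ T,
\]
so that $u_*\ol{v_*}$ is real on $A$. The quotient $\Theta_0/\Theta_1$ is odd and not identically zero, and so is non-constant. Hence we can fix $z_*\in r\DD$, not a base point, at which $|\im(u_*\ol{v_*})|\ge e^{-Mn}$ for all $n\ge1$.

Let $u$ and $v$ be the sums of $\rho^{j^2/2}\ell_1^{n+j}\ell_2^{n-j}$ over the even and the odd $j\in[-n,n]$, respectively. These are polynomials, bounded by $M$ on $\DD$. On any fixed compact subset of $\DD$ without base points we have
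\[
|u-u_*|+|v-v_*|\le e^{-an^2}
\]
for large $n$. Applying this on $A\cup\{z_*\}$ and using \eqref{eq:lower}, we obtain $\eps\le e^{-an^2}$ and $d\ge e^{-Mn}$. Thus $P(Mn)\ge an^2$.
\end{proof}

\subsection{Tangent circles}

The rate now depends on whether the point of contact is in the disc or on its boundary.

\begin{thm}\label{thm:tangent}
If $C_1$ and $C_2$ are tangent at $p\in\DD$, then $at\log t\le P(t)\le Mt\log t$ for all large $t$.
\end{thm}

\begin{proof}
Here $T(p)=\infty$ and $p\in C_1\cap V$. For a large fixed $b$, the closed disc $K=\{\im T\ge b\}\cup\{p\}$ lies in $\DD$, and $\gamma(K)\subset K\subset V$. Fix a closed disc $\Delta\subset K\setminus\{p\}$. Since $T^{-1}(\zeta)-p$ is a constant multiple of $1/(\zeta-T(\infty))$, for $z_0\in\Delta$ we have
\begin{equation}\label{eq:parabolic}
|(\gamma^k)'(z_0)|\ge\frac a{(k+1)^2},\qquad |z_i-z_j|\ge\frac a{N^2}\quad(1\le i<j\le N).
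\end{equation}
For a $t$-pair, Lemma \ref{lem:avoid} with $m_k=(k+1)^{-M}$ gives an orbit with $|g(z_k)|\ge(k+2)^{-M_0t}$. Apply Lemmas \ref{lem:W} and \ref{lem:orbit} with $Q=N=\lceil Mt\rceil$, $w_j=z_j$, and
\[
s=aN^{-2},\qquad\mu=(N+2)^{-M_0t},\qquad\beta=e^{Mt}\eps^a.
\]
This gives $\log(1/\eps)\le Mt\log t$.

For the lower bound, note that $e^T$ is real on both circles away from $p$. Put
\[
v=v_*=\ell_2^n,\qquad u_*=\ell_2^ne^T,\qquad u=\sum_{j=0}^n\frac{\ell_1^j\ell_2^{n-j}}{j!},\qquad L=4.
\]
Let $n$ be large. At points of $\DD$ where $|T|\le\sqrt n$,
\[
|u-u_*|\le\frac{n^{(n+1)/2}e^{\sqrt n}}{(n+1)!}\le n^{-n/3}.
\]
At the other points $|\ell_2|\le n^{-1/2}$, and so $|u\ol v|\le e\,n^{-n/2}$. Hence $\|\im(u\ol v)\|_A\le n^{-n/3}$. At a fixed point of $r\DD\setminus\{p\}$ where $e^T$ is not real, $|\im(u\ol v)|\ge e^{-Mn}$. By \eqref{eq:lower}, $P(Mn)\ge an\log n$.
\end{proof}

\begin{thm}\label{thm:boundary}
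If $C_1$ and $C_2$ are tangent at $p\in\TT$ and are not orthogonal to $\TT$, then $e^{at}\le P(t)\le e^{Mt}$ for all large $t$.
\end{thm}

\begin{proof}
The map $S(z)=(p+z)/(p-z)$ takes $\DD$ onto the right half-plane, and $T=\alpha S+\alpha'$ for some constants $\alpha\ne0$ and $\alpha'$. We have $S\circ\gamma=S+\tau$, where $\tau$ is perpendicular to the lines $S(C_j)$. By hypothesis $\re\tau\ne0$, and after exchanging the circles we may assume that $\re\tau>0$. Then $V=\DD$.

For $z_0\in\Delta:=\frac12\ol\DD$, the formulae
\[
z=p-\frac{2p}{S(z)+1},\qquad 1-|z|^2=\frac{4\re S(z)}{|S(z)+1|^2}
\]
show that \eqref{eq:parabolic} holds and that $1-|z_k|\ge a/(k+1)$.

For a $t$-pair, the area integral $\int_\DD\log(1/|g|)$ is at most $Mt$. This follows from the sub-mean value inequality, after composing with an automorphism that sends $0$ to a point of $r\ol\DD$ where $|g|\ge e^{-t}/2$. By \eqref{eq:parabolic} and a change of variables,
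\[
\int_\Delta\ \sum_{k\ge0}(k+1)^{-6}\log\frac1{|g\circ\gamma^k|}\le Mt\sum_{k\ge0}(k+1)^{-2}.
\]
Hence some $z_0\in\Delta$ satisfies $|g(z_k)|\ge\exp(-M_0t(k+1)^6)$ for all $k\ge0$.

Take $Q=N=\lceil e^{Mt}\rceil$ and $w_j=z_j$. Then \eqref{eq:nodes} holds with $s=aN^{-2}$, because $\sum_{j\le N}(1-|z_j|)\ge a\log N$. Lemma \ref{lem:W} gives $\|W\|_\Delta\le e^{Mt}\eps^a$. Since $\|W\|_\DD\le2$ and $|z_k|\le1-a/N$ for $k\le N$, Hadamard's three-circles theorem allows us to take $\beta=e^{Mt}\eps^{a/N}$. Now \eqref{eq:key} gives $\log(1/\eps)\le MtN^7$, which is the upper bound.

For the lower bound we damp the growth of $e^T$. With the principal logarithm, put
\[
v_*=\exp\Big(|\alpha|\,S\log\frac S{2en}\Big),\qquad u_*=v_*e^T.
\]
Then $u_*\ol{v_*}$ is real on $A$. At a fixed point of $r\DD$ where $e^T$ is not real, $|\im(u_*\ol{v_*})|\ge n^{-M}$ for $n\ge2$.

If $|z|\le1-1/n$, then $S=|S|e^{i\varphi}$ with $|S|\le2n$ and $|\varphi|<\pi/2$, so
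\[
\re\Big(S\log\frac S{2en}\Big)\le-|S|(\cos\varphi+\varphi\sin\varphi)\le-|S|.
\]
Thus $|u_*|+|v_*|\le M$ on this disc, and the $j$th Taylor coefficients of $u_*$ and $v_*$ have modulus at most $M(1-1/n)^{-j}$. Let $u$ and $v$ be their Taylor polynomials of degree $n$. We may take $L=Mn$, and on any fixed compact subset of $\DD$ we have $|u-u_*|+|v-v_*|\le e^{-an}$ for large $n$. By \eqref{eq:lower}, $\eps\le e^{-an}$ and $d\ge n^{-M}$. Hence $P(M\log n)\ge an$.
\end{proof}

\subsection{Two arbitrary circles meeting the disc}

We distinguish four configurations, and attach a rate $\Phi$ to each:
\begin{enumerate}
\item the circles cross at a point of $\DD$ at an angle $\theta\notin\pi\QQ$, and $\Phi=\Phi_\theta$;
\item they are tangent at a point of $\DD$, and $\Phi(t)=t\log t$;
\item they are disjoint with a base point in $\DD$, and $\Phi(t)=t^2$;
\item they are tangent at a point of $\TT$ and not orthogonal to $\TT$, and $\Phi(t)=e^t$.
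\end{enumerate}
We say that $A$ {\em determines} a class of functions if any two of its members with the same modulus on $A$ differ by a constant factor in $\TT$.

\begin{thm}\label{thm:main}
Let $C_1$ and $C_2$ be distinct circles or lines meeting $\DD$.

{\rm (i)} The set $A$ determines $\Hol(\DD)$ if and only if one of {\rm (1)--(3)} holds.

{\rm (ii)} It determines $\GN$ if and only if one of {\rm (1)--(4)} holds. In every other configuration there are linearly independent $f,g\in H^\infty$ with $|f|=|g|$ on all of $(C_1\cup C_2)\cap\DD$.

{\rm (iii)} In each of the cases {\rm (1)--(4)}, for all large $t$,
\[
a\,\Phi(at)\le P(t)\le M\,\Phi(Mt).
\]
\end{thm}

\begin{proof}
Part (iii) collects Theorems \ref{thm:cross}, \ref{thm:disjoint}, \ref{thm:tangent} and \ref{thm:boundary}. It shows that $A$ determines $H^\infty$ in cases (1)--(4). Multiplying $f$ and $g$ by a common bounded denominator, we see that $A$ determines $\GN$. In cases (1)--(3) we may apply this result on a disc $R\DD$, with $R<1$, containing $A$ and a base point. Hence $A$ determines $\Hol(\DD)$. In case (4) it does not, as the functions $e^T\pm i$ show.

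In each remaining configuration it suffices, by \eqref{eq:pair}, to find a non-constant quotient $G=u/v$ of bounded analytic functions that is real or infinite on $(C_1\cup C_2)\cap\DD$.

If the circles cross and $k\theta\in\pi\mathbb Z$ for some $k\ge1$, take $G=T^k$. If they touch outside $\ol\DD$, then $G=e^T$ is bounded. If they touch on $\TT$ and are orthogonal to $\TT$, then $T(\DD)$ is a half-plane with vertical boundary, and one of $e^{T}$, $e^{-T}$ is bounded.

Finally, suppose that there are two base points, neither of them in $\DD$. Then $\ell_1$ and $\ell_2$ have no zeros in $\DD$, and have analytic logarithms there with bounded imaginary parts. Put $\log T=\log\ell_1-\log\ell_2$. For disjoint circles, take the bounded function $G=\exp(i\pi\log T/\log\rho)$. For intersecting circles, $\im\log T$ has a constant value $\varphi_j$ on the connected set $C_j\cap\DD$, and $\varphi_1\ne\varphi_2$. Take $G=e^{-ib\varphi_1}\ell_1^b/\ell_2^b$, where $b=\pi/|\varphi_2-\varphi_1|$.
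\end{proof}

Each of two disjoint circles separates their base points. So two circles contained in $\DD$ always have a base point in $\DD$, and part (i) contains \cite[Thm.~2.16]{CP}. For circles that leave the disc, the position of the base points is a real restriction.

\begin{ex}
Let $C_1=\RR$ and $C_2=\{z:|z-iy|^2=y^2-b^2\}$, where $b>0$ and $y>b$ is large. The arc $C_2\cap\DD$ is nearly straight and lies just above the diameter $(-1,1)$. The base points are $\pm ib$. If $b<1$, then the arc and the diameter determine $\Hol(\DD)$. If $b\ge1$, they do not even determine $H^\infty$.
\end{ex}

\begin{cor}\label{cor:holder}
An estimate $d\le M\eps^a$ holds for all $f,g\in\GB$ if and only if the circles cross in $\DD$ at an angle $\theta$ with $\inf_{k\ge1}|\sin k\theta|^{1/k}>0$. In cases {\rm (2), (3)} and {\rm (4)}, for small $\eps>0$, the distance $d$ is at most
\[
\exp\Big(-\frac{a\log(1/\eps)}{\log\log(1/\eps)}\Big),\qquad
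\exp\Big(-a\sqrt{\log(1/\eps)}\Big),\qquad
\big(\log(1/\eps)\big)^{-a},
\]
respectively. Each of these three bounds is false if $a$ is taken too large.
\end{cor}

\begin{proof}
A H\"older estimate is equivalent to $P(t)=O(t)$. By Theorem \ref{thm:main} this holds exactly when we are in case (1) and $\Phi_\theta(t)=O(t)$, which is the stated condition. For the other assertions, recall that $\log(1/\eps)>P(t)$ implies $d<e^{-t}$, and that $P(t)$ is the least number with this property. Now invert the bounds in Theorem \ref{thm:main}(iii).
\end{proof}

The condition on $\theta$ holds whenever $\theta/\pi$ is irrational and not a Liouville number, and so for almost every angle. It fails for irrational $\theta/\pi$ with sufficiently good rational approximations.

\begin{rem}
The same bounds hold if $\GB$ is replaced by the unit ball of $H^1$. The lower bounds are immediate. For the upper bounds, divide $f$ and $g$ by the outer function with boundary modulus $\max(1,|f|,|g|)$. The quotients lie in $\GB$, and the modulus of this outer function lies between $1$ and $M$ on $A\cup r\DD$.
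\end{rem}

Next we give a finite form of the sequential results in \cite{CP}. No spacing condition is imposed on the points.

\begin{thm}\label{thm:samples}
Suppose that one of {\rm (1)--(4)} holds, and let $t$ be large. Let $X$ consist of $N$ distinct points of $A_1$ and $N$ distinct points of $A_2$.

{\rm (i)} If $N\ge M\Phi(Mt)$, then all $f,g\in\GB$ with $|f|=|g|$ on $X$ satisfy $d(f,g)<e^{-t}$.

{\rm (ii)} If $A$ contains no base point and $N\le a\Phi(at)$, then, however $X$ is chosen, there are $f,g\in\GB$ with $|f|=|g|$ on $X$ and $d(f,g)\ge e^{-t}$.
\end{thm}

\begin{proof}
(i) Cover $A_j$ by a fixed finite family of closed discs, so small that the concentric discs of six times the radius lie in $U_j$. One of them contains at least $aN$ zeros of $h_j$. Dividing out these zeros and using the maximum principle on the larger disc, we get $|h_j|\le2(2/5)^{aN}$ on the smaller one. Lemma \ref{lem:classical}(i) then gives $\|h_j\|_{A_j}\le2e^{-aN}$. Hence $\eps^2\le2e^{-aN}$, and Theorem \ref{thm:main}(iii) applies.

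(ii) After rescaling $t$, it is enough to obtain $d\ge e^{-Mt}$ when $N\le a\Phi(t)$. There are constants $M_0\ge1$ and $a_0>0$, a fixed neighbourhood $O\subset\DD$ of $A$, polynomials $u,v$, and functions $u_*,v_*$ holomorphic on $O$, such that $u_*\ol{v_*}$ is real on $A$ and
\begin{gather*}
\|u\|_\DD+\|v\|_\DD\le e^{M_0t},\qquad\|\im(u\ol v)\|_{r\DD}\ge e^{-M_0t},\\
\|u-u_*\|_O+\|v-v_*\|_O\le e^{-2a_0\Phi(t)}.
\end{gather*}
In cases (2)--(4) these are the functions constructed for the lower bounds, with $n=\lceil t\rceil$ in (2) and (3), and $n=\lceil e^t\rceil$ in (4). In case (1) the arcs are disjoint. We take $u,v$ from the proof of Theorem \ref{thm:cross}, and put $v_*=v$, with $u_*=u$ near $A_1$ and $u_*=\pm e^{-ik\theta}u$ near $A_2$. The sign is chosen so that $|1\mp e^{-ik\theta}|\le2|\sin k\theta|$.

Let $q(z)=\prod_{x\in X}(z-x)$. Fix a cycle $\Gamma$ in $O\setminus A$ that has index $1$ on $A$ and index $0$ outside $O$. For $h$ bounded and holomorphic on $O$, Hermite's formula
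\[
\frac1{2\pi i}\int_\Gamma\frac{q(w)-q(z)}{(w-z)\,q(w)}\,h(w)\,dw
\]
defines a polynomial that agrees with $h$ on $X$. It is bounded on $\TT$ by $M^N\|h\|_O$. Apply this to $u_*-u$ and $v_*-v$. If $N\le a\Phi(t)$, we obtain polynomials $\tilde u,\tilde v$ that agree with $u_*,v_*$ on $X$, and differ from $u,v$ by at most $e^{-a_0\Phi(t)}$ on $\DD$.

If $a_0\Phi(t)\ge3M_0t$, then $\|\im(\tilde u\ol{\tilde v})\|_{r\DD}\ge\frac12e^{-M_0t}$, and the pair \eqref{eq:pair} formed from $\tilde u,\tilde v$, with $L=e^{M_0t}+2$, has the required properties. Otherwise $N\le Mt$, and we take $f=2^{-2N}q$ and $g=0$, for which $d\ge(r/2)^{2N}$.
\end{proof}

\subsection{The unit circle}

It remains to consider $\TT$ together with a circle $C$ that meets $\DD$. When $C\subset\ol\DD$, the uniqueness statement below is known \cite{MW,perez,CP}; the proof treats those cases along with the circles that cross $\TT$. The second statement shows that Theorem \ref{thm:main}(iii) has no counterpart here.

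\begin{thm}
Let $J\subset C\cap\DD$ be a compact arc of positive length.

{\rm (i)} The modulus on $J$ and almost everywhere on $\TT$ determines $\GN$ if and only if $C$ does not cross $\TT$ at an angle in $(0,\pi)\cap\pi\QQ$.

{\rm (ii)} For every $C$ there are finite Blaschke products $f_n,g_n$ such that $\big\||f_n|-|g_n|\big\|_{\TT\cup J}\to0$ and $\inf_nd(f_n,g_n)>0$.
\end{thm}

\begin{proof}
(i) For rational angles, put $\TT$ and $C$ in normal form and use \eqref{eq:pair} with $u=\ell_1^k$ and $v=\ell_2^k$, where $k\theta\in\pi\mathbb Z$.

Otherwise, let $f,g\in\GN$ have equal moduli on $J$ and a.e.\ on $\TT$. We may assume that neither vanishes identically, and we put $F=f/g$. Let $\sigma$ and $\sigma_0$ be the reflections in $C$ and $\TT$. The identity $F(z)\ol{F(\sigma z)}=1$ holds on $J$, and hence on $\DD\cap\sigma(\DD)$. It extends $F$ meromorphically to $\DD\cup\sigma(\DD)$.

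The disc $\sigma(\DD)$ contains an open arc $I$ of $\TT$, for otherwise $\sigma(\DD)=\DD$ and $C$ would be orthogonal to $\TT$. As $|F|=1$ on $I$, we also have $F(z)\ol{F(\sigma_0z)}=1$ near $I$. With $\gamma=\sigma\circ\sigma_0$, it follows that $F\circ\gamma=F$ near $I$, and so throughout $\DD\cap\gamma^{-1}(\DD)$.

If $C\subset\DD$, then $\gamma$ is conjugate to $z\mapsto\rho^2z$, with $0<\rho<1$, by an automorphism of $\DD$. If $C$ touches $\TT$, then $S\circ\gamma=S+\tau$ with $\tau>0$, in the notation of Theorem \ref{thm:boundary}. In both cases, choose $z_0\in\DD$, not fixed by $\gamma$, with $g(z_0)\ne0$. The function $f-F(z_0)g\in\GN$ vanishes on the orbit of $z_0$, which violates the Blaschke condition. Hence $F$ is constant.

If $C$ crosses $\TT$, choose a M\"obius map $T$ taking $\DD$ onto the upper half-plane and $C\cap\DD$ onto the ray of argument $\theta\in(0,\pi/2)$. The function $H(w)=F(T^{-1}(e^w))$ is meromorphic in the strip $0<\im w<\pi$, and $H(w+2i\theta)=H(w)$ for $0<\im w<\pi-2\theta$. It therefore extends to a meromorphic function on $\CC$ with period $2i\theta$. This extension is unimodular on $\RR$ and on $\RR+i\pi$, so by reflection it also has period $2\pi i$. Since $\theta\notin\pi\QQ$, it is constant.

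(ii) Apply \eqref{eq:pair} to the numerator and denominator of a M\"obius map taking $C$ to $\RR\cup\{\infty\}$. This gives $f,g\in\GB$ with $|f|=|g|$ on $J$ and $d(f,g)>0$. By Carath\'eodory's theorem \cite[Ch.~I, Thm.~2.1]{garnett}, every function in $\GB$ is a locally uniform limit of finite Blaschke products. Take such sequences $f_n\to f$ and $g_n\to g$, and discard finitely many terms.
\end{proof}

\end{document}
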